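# Utilitarian Welfare of Fractional Hedonic Games: Arbitrary Weights on Bounded Treewidth, and Conditionally Tight Exponents for Pathwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fractional hedonic game, the agents are the vertices of a graph, and each agent receives the weight of its edges inside its coalition divided by the size of that coalition. Hanaka, Ikeyama, and Ono maximized utilitarian welfare in pseudopolynomial time on graphs of bounded treewidth, and left open whether polynomial time is possible. We give a strongly polynomial algorithm for every fixed treewidth. For fixed pathwidth $p$, our algorithms use $O(n^{2p+3})$ arithmetic operations on weighted graphs and $O(n^{p+2})$ on unweighted graphs. Assuming the Primal Pathwidth SETH, both exponents are optimal up to an additive constant. We also show that the problem is W[1]-hard parameterized by pathwidth, even without weights. Finally, on unweighted block graphs we reduce the number of arithmetic operations from $O(n\Delta^4)$ to linear.

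**Keywords:** Fractional hedonic game · treewidth · pathwidth · block graphs

## 1 Introduction

### 1.1 Definition and motivation

Hedonic games [9] describe agents who split into coalitions and care only about who is in their own coalition. In a *fractional hedonic game* [1], preferences come from an edge-weighted graph, and an agent evaluates a coalition by its average weight to the members. The *utilitarian welfare* of a partition is the total utility of the agents. It equals twice the sum of the edge densities of the parts, so maximizing it is also a natural clustering problem. The unweighted case is known as Dense Graph Partition [3, 8].

The problem is NP-hard [2, 8]. Hanaka, Ikeyama, and Ono [11] solved it on two kinds of tree-like graphs. Their algorithms take time $O(n\Delta^4)$ on unweighted block graphs of maximum degree $\Delta$, and time $(nW)^{O(\omega)}$ on graphs of treewidth $\omega$ with maximum absolute weight $W$. For *egalitarian* welfare, the smallest utility of an agent, they showed that the pseudopolynomial dependence on $W$ is unavoidable unless P = NP. For utilitarian welfare they left this question open.

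Their bound raises a second question. Must the degree of the polynomial grow with the width, and if so, how fast? We answer the first question, and we answer the second for pathwidth under a complexity assumption.

### 1.2 Our contribution

Table 1 lists the results, all of which concern utilitarian welfare.

**Table 1.** Upper bounds count arithmetic operations for fixed width. Lower bounds assume the Primal Pathwidth SETH (Section 2.2) and come from Corollary 1.

| graph class | previous [11] | upper bound | lower bound |
|---|---|---|---|
| treewidth $\omega$, weighted | $(nW)^{O(\omega)}$ | $O(n^{3\omega+4})$ [Thm. 3] | $n^{2\omega-O(1)}$ |
| pathwidth $p$, weighted | $(nW)^{O(p)}$ | $O(n^{2p+3})$ [Thm. 3] | $n^{2p-O(1)}$ |
| treewidth $\omega$, unweighted | $n^{O(\omega)}$ | $O(n^{2\omega+3})$ [Thm. 4] | $n^{\omega-O(1)}$ |
| pathwidth $p$, unweighted | $n^{O(p)}$ | $O(n^{p+2})$ [Thm. 4] | $n^{p-O(1)}$ |
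| block, unweighted | $O(n\Delta^4)$ | $O(n+m)$ [Thm. 1] | |

First, we remove $W$ from the treewidth bound, which settles the open problem of [11]. The weights may be negative or asymmetric.

Second, we describe optimal coalitions in unweighted graphs of treewidth $\omega$. Every subset $D$ of such a coalition spans $h|D|\pm O(\omega^2)$ edges for some integer $h\le 4\omega$ (Theorem 2). This allows us to discard most states of the dynamic program.

Third, we prove lower bounds that match both pathwidth algorithms. Under the Primal Pathwidth SETH, the optimal exponent is $p\pm O(1)$ without weights and $2p\pm O(1)$ with weights. Positive weights of polynomial size already double the exponent, and larger weights cause no further increase. The unweighted reduction also gives W[1]-hardness (Theorem 6), so there is no $f(\omega)n^{O(1)}$-time algorithm unless FPT = W[1]. For treewidth, a constant factor remains between the exponents of our upper and lower bounds.

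Finally, we solve unweighted block graphs with a linear number of arithmetic operations.

### 1.3 Related work

**Complexity and algorithm.** Unweighted trees are solvable in polynomial time [4, 8]. Bazgan, Casel, and Cazals [3] proved NP-hardness on cubic graphs and asked about bounded treewidth. Aziz et al. [2] obtained constant-factor approximations from matchings, and Ma et al. [16] recently studied the approximation of egalitarian and Nash welfare.

The closest work is [11], from which we take three ingredients: the structure theorem for block graphs, the dynamic program that we prune in Theorem 4, and the observation that fixing coalition sizes makes the objective linear. That observation is used in [11] for graphs of small vertex cover number, where all sizes can be guessed at once.

Modularity is another clustering objective that is polynomial for fixed treewidth and W[1]-hard in this parameter. The hardness proof of Meeks and Skerman [17] uses convexity to force balanced parts, as does our unweighted reduction. Grouping Boolean variables and passing their values along a decomposition is a standard way to obtain tight bounds [14, 15].

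A refutation of the Exponential Time Hypothesis was announced in October 2026 [18]; see [13] for a discussion. We therefore assume neither ETH nor SETH. The Primal Pathwidth SETH of Lampis [14] is a consequence of SETH that is not known to imply ETH, and we know of no refutation of it. Theorem 5 is stated as a reduction and needs no assumption.

**Stability.** Bilò et al. [4] compare the welfare of Nash stable partitions with the optimum. Treewidth has been studied for Nash stability in additively separable games [12], and for individual rationality under constraints on the number and sizes of coalitions [10].

Section 2 fixes notation, and Section 3 treats block graphs. Section 4 describes optimal coalitions in graphs of bounded treewidth, Section 5 gives the algorithms for these graphs, and Section 6 proves the lower bounds.

## 2 Preliminaries

### 2.1 Definitions, terminologies, and notation

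We write $[k]=\{1,\dots,k\}$. The input is an undirected graph $G=(V,E)$ with $n$ vertices, $m$ edges, and integer edge weights of absolute value at most $W$, given in binary. Rational weights can be scaled to integers. For $C\subseteq V$, let $e(C)$ and $w(C)$ be the number and the total weight of the edges of $G[C]$. In an *unweighted* graph all weights are 1. A *block* is a maximal connected subgraph without a cut vertex, and $G$ is a *block graph* if all its blocks are cliques.

Our upper bounds count arithmetic operations and comparisons. Every value computed is an integer multiple of $1/n!$ and has $O(n\log n+\log W)$ bits. Counting bit operations instead multiplies the bounds by a fixed polynomial in $n$ and $\log W$.

### 2.2 Graph parameters

A *tree decomposition* assigns a bag $X_t\subseteq V$ to each node $t$ of a tree. Every edge must lie in a bag, and the bags containing any given vertex must form a nonempty subtree. Its *width* is the largest bag size minus one. If the tree is a path, it is a *path decomposition*. *Treewidth* and *pathwidth* are the smallest possible widths. For fixed width, these decompositions can be found in linear time [6].

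We use *nice* decompositions [7]. They are rooted, have empty root and leaf bags, and have $O(\omega n)$ nodes for width $\omega\ge1$. Each internal node introduces one vertex, forgets one vertex, or joins two children whose bags equal its own. A path decomposition yields a nice decomposition without join nodes. Let $V_t$ be the union of the bags in the subtree of $t$. No edge joins $V_t\setminus X_t$ to $V\setminus V_t$. The notation $O_\omega(\cdot)$ hides a factor $(\omega+1)^{O(\omega)}$.

The *primal graph* of a CNF formula $\varphi$ has the variables as vertices, and two variables are adjacent if they share a clause. The **Primal Pathwidth SETH** [14] asserts that for no $\varepsilon>0$ can 3-SAT be solved in time $(2-\varepsilon)^{q}|\varphi|^{O(1)}$, given a path decomposition of the primal graph of width $q$.

### 2.3 Fractional hedonic game

A *coalition structure* $\mathcal C$ is a partition of $V$, and its parts are *coalitions*. The utility of $v\in C$ is the weight of its edges into $C$, divided by $|C|$. Summing utilities gives

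$$\mathrm{uw}(C)=\frac{2w(C)}{|C|},\qquad \mathrm{uw}(\mathcal C)=\sum_{C\in\mathcal C}\mathrm{uw}(C).$$

Utilitarian Welfare Maximization asks for an *optimal* structure, one that maximizes $\mathrm{uw}(\mathcal C)$. We write $\mathrm{opt}(X)$ for the optimal value on $G[X]$. An asymmetric game reduces to this setting by giving the edge $uv$ the weight $w_{uv}+w_{vu}$, which doubles the welfare of every structure.

In an unweighted graph, a clique on $k$ vertices has welfare $k-1$, and a star with $\ell$ leaves has welfare $2\ell/(\ell+1)$.

**Property 1.** *Some optimal coalition structure has only connected coalitions. In particular, $\mathrm{opt}$ is additive over connected components.*

*Proof.* If $G[C]$ has components $C_1,\dots,C_r$, then $w(C)/|C|\le\sum_i\max\{0,w(C_i)\}/|C_i|$. So we may replace $C$ by its components and break those of negative weight into singletons. ∎

## 3 Maximizing utilitarian welfare on block graphs

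**Theorem 1.** *On unweighted block graphs, Utilitarian Welfare Maximization can be solved with $O(n+m)$ arithmetic operations.*

We use Theorem 1 of [11]: *every unweighted block graph has an optimal coalition structure whose coalitions all induce cliques or stars.* It also applies to induced subgraphs, since these are block graphs.

Assume that $G$ is connected and root it at a vertex. The *top* of a block $B$ is its vertex nearest the root, and $B^-$ is $B$ without its top. Let $\mathcal B(v)$ be the set of blocks with top $v$. The vertices of the sets $B^-$ with $B\in\mathcal B(v)$ are the *children* of $v$. Let $V_v$ consist of $v$ and its descendants. Define $\alpha(v)=\mathrm{opt}(V_v)$, $\beta(v)=\mathrm{opt}(V_v\setminus\{v\})$, and, for $j\in\{0,1\}$,

$$\gamma_j(v)=\max_L\left\{\frac{2(|L|+j)}{|L|+j+1}+\mathrm{opt}\bigl(V_v\setminus(L\cup\{v\})\bigr)\right\}.$$

Here $L$ ranges over the sets of pairwise nonadjacent children of $v$. Thus $\gamma_j(v)$ is the best value when $v$ is the center of a star with $j$ leaves outside $V_v$.

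For $K\subseteq B$, let $\Phi_B(K)=\mathrm{opt}(\bigcup_{u\in K}V_u)$. In this definition and in Lemma 1, the top of $B$ is treated as having no descendants, so its values are $\alpha=\beta=0$ and $\gamma_1=1$.

**Lemma 1.** *Put $g(u)=\alpha(u)-\beta(u)$. Then*

$$\Phi_B(K)=\sum_{u\in K}\alpha(u)+\max\Bigl\{0,\ \sum_{u\in K}\max\{0,1-g(u)\}-1,\ \max_{u\ne u'\in K}\bigl(\gamma_1(u)-\alpha(u)-g(u')\bigr)\Bigr\},$$

*where the last term is omitted if $|K|\le 1$.*

*Proof.* Take an optimal structure of cliques and stars, and call a coalition *shared* if it has at least two vertices in $K$. Every other coalition lies in a single $V_u$. A shared coalition is either a subset of $K$, or a star with center $u\in K$, exactly one leaf in $K$, and one or more further leaves, all children of $u$.

There is at most one shared coalition. Indeed, merging two subsets of $K$ gains 1. Removing the leaf in $K$ from a star of the second kind loses at most $1/3$. Adding this leaf to a subset of $K$ gains 1, and so does pairing two such leaves. Hence any two shared coalitions allow a strict improvement.

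With no shared coalition, the best value is $\sum_{u\in K}\alpha(u)$. Making a nonempty $Q\subseteq K$ a coalition changes this value by $\sum_{u\in Q}(1-g(u))-1$. If this change can be positive, it is largest for $Q=\{u:g(u)<1\}$. Using a star with center $u$ and leaf $u'\in K$ changes the value by $\gamma_1(u)-\alpha(u)-g(u')$. All these options are feasible, so the formula follows. ∎

*Proof of Theorem 1.* We process the vertices from the bottom up. By Property 1,

$$\beta(v)=\sum_{B\in\mathcal B(v)}\Phi_B(B^-).$$

A star centered at $v$ takes at most one leaf from each block. The least cost of taking a leaf from $B$ is

$$c(B)=\Phi_B(B^-)-\max_{u\in B^-}\bigl\{\beta(u)+\Phi_B(B^-\setminus\{u\})\bigr\}.$$

If $c_1\le\dots\le c_d$ are these costs for $B\in\mathcal B(v)$, then

$$\gamma_j(v)=\beta(v)+\max_{0\le\ell\le d}\left\{\frac{2(\ell+j)}{\ell+j+1}-c_1-\dots-c_\ell\right\}.\tag{1}$$

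Consider an optimal partition of $V_v$ into cliques and stars. If the coalition of $v$ contains children from two different blocks, it is a star centered at $v$. Therefore

$$\alpha(v)=\max\Bigl\{\gamma_0(v),\ \max_{B\in\mathcal B(v)}\bigl(\beta(v)-\Phi_B(B^-)+\Phi_B(B)\bigr)\Bigr\}.$$

*Complexity:* Lemma 1 is evaluated with $O(|B|)$ operations, because its last term needs only the two smallest values of $g$. Each block needs $|B|+1$ evaluations, and $\sum_B|B|^2=O(m)$.

In (1), passing from $\ell-1$ to $\ell$ adds $2/((\ell+j)(\ell+j+1))-c_\ell$, which decreases with $\ell$. We find the last positive increment without sorting: select the median of the remaining costs in linear time [5], test its increment, and continue in the appropriate half. This takes $O(d)$ operations. The total is $O(n+m)$, and tracing back the choices gives an optimal structure. ∎

## 4 Graphs of bounded treewidth: Characterization

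Optimal coalitions can be large even in trees, as stars show. We prove that, in unweighted graphs of small treewidth, they differ from complete bipartite graphs in few edges. The algorithm needs this fact in the following form.

**Theorem 2.** *Let $G$ be an unweighted graph of treewidth at most $\omega$, and let $C$ be a coalition of an optimal structure. For every $D\subseteq C$ there is an integer $h$ with $0\le h\le4\omega$ such that*

$$\bigl|e(D)-h|D|\bigr|\le 80\omega^2.$$

*Proof.* We may assume $e(C)>0$. By optimality, no partition of $C$ has welfare above $\mathrm{uw}(C)$. The treewidth bound gives $e(C)\le\omega|C|$, so $\mathrm{uw}(C)\le2\omega$. Each edge of a matching yields welfare 1, so every matching in $G[C]$ has at most $2\omega$ edges. The endpoints of a maximal matching therefore form a vertex cover $S$ of $G[C]$ of size $\sigma\le4\omega$.

For $v\in S$, let $d_v$ be the number of its neighbors in $C\setminus S$. Put $H=\{v\in S:d_v\ge2\sigma\}$. Let $r$ count the edges of $G[C]$ that do not join $H$ to $C\setminus S$. Then

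$$e(C)=\sum_{v\in H}d_v+r,\qquad r\le\frac{\sigma^2}{2}+2\sigma(\sigma-|H|).\tag{2}$$

Process $H$ in nondecreasing order of $d_v$, and give each $v$ a set of $\lfloor d_v/\sigma\rfloor$ unused neighbors in $C\setminus S$. This is possible because at most $(\sigma-1)\lfloor d_v/\sigma\rfloor$ vertices were used before. We obtain disjoint stars, and the star of $v$ has welfare at least $2(1-\sigma/d_v)$. Optimality gives

$$e(C)\ge|C|\sum_{v\in H}\Bigl(1-\frac{\sigma}{d_v}\Bigr).$$

Subtracting $\sum_{v\in H}d_v$, we get

$$r\ \ge\ \sum_{v\in H}\left[(|C|-d_v)\Bigl(1-\frac{\sigma}{d_v}\Bigr)-\sigma\right]\ \ge\ \frac12\sum_{v\in H}(|C|-d_v)-\sigma|H|.$$

With (2), this yields $\sum_{v\in H}(|C|-d_v)\le5\sigma^2$.

Now let $h=|H\cap D|$. Each $v\in H\cap D$ has between $|D|-(|C|-d_v)$ and $|D|$ neighbors in $D\setminus S$. Besides these edges, $G[D]$ has at most $r\le5\sigma^2/2$ others. Hence $|e(D)-h|D||\le5\sigma^2\le80\omega^2$. ∎

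## 5 Graphs of bounded treewidth: Algorithms

### 5.1 Weighted graphs

**Theorem 3.** *For arbitrary edge weights, Utilitarian Welfare Maximization can be solved with $O_\omega(n^{3\omega+4})$ arithmetic operations given a tree decomposition of width $\omega$, and with $O_p(n^{2p+3})$ given a path decomposition of width $p$. In particular, it is strongly polynomial for every fixed treewidth.*

*Proof.* The table in [11] is indexed by the weight collected by each unfinished coalition. We instead declare the final size of a coalition when it first appears, and check the declaration when it leaves the bag. Its edges can then be credited immediately.

A *partial solution* at $t$ is a partition of $V_t$ together with a declared size $s(D)\in\{|D|,\dots,n\}$ for each part $D$. A part is *open* if it meets $X_t$, and *closed* otherwise. Closed parts must have $s(D)=|D|$. The *value* of the partial solution is $\sum_D2w(D)/s(D)$. Its *signature* is the set of triples $(D\cap X_t,|D|,s(D))$ over the open parts.

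We generate signatures and values by the rules below. We discard a signature containing a triple $(Q,x,s)$ with $x>s$, and keep the largest value for each remaining signature.

*Leaf node:* The empty signature has value 0.

*Introduce node, vertex $v$:* Either add a triple $(\{v\},1,s)$ with any $s\in[n]$, or replace one triple $(Q,x,s)$ by $(Q\cup\{v\},x+1,s)$. In the second case, add $2(w(Q\cup\{v\})-w(Q))/s$ to the value.

*Forget node, vertex $v$:* Let $(Q,x,s)$ be the triple with $v\in Q$. If $Q\ne\{v\}$, remove $v$ from $Q$. Otherwise, require $x=s$ and delete the triple. The value is unchanged.

*Join node:* Take one signature from each child, with the same sets $Q$ and the same declared sizes. Combine $(Q,x',s)$ and $(Q,x'',s)$ into $(Q,x'+x''-|Q|,s)$. Add the two values and subtract $2w(Q)/s$ for each triple.

*Correctness:* An introduced vertex has no neighbor in $V_t\setminus X_t$. At a join node, the two sides intersect in $X_t$, and every edge of $G[V_t]$ lies within one side. So each rule turns partial solutions into a partial solution with the stated signature and value. At the root all parts are closed, and hence the computed value is the welfare of a coalition structure.

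Conversely, take an optimal structure with connected coalitions. Restrict it to $V_t$ and declare $s(C\cap V_t)=|C|$. A connected coalition that meets $V_t$ and avoids $X_t$ lies inside $V_t$, so this restriction is a partial solution. It arises from the restrictions at the children of $t$ by one of the rules. By induction, the table entry for its signature is at least its value. Thus the root value is optimal, and a structure attaining it is found by tracing back.

*Complexity:* A bag has at most $(\omega+1)^{\omega+1}$ partitions, each with at most $\omega+1$ classes. Introduce and forget nodes take $O_\omega(n^{2(\omega+1)})$ operations. A join node enumerates $(s,x',x'')$ for each class and takes $O_\omega(n^{3(\omega+1)})$ operations. There are $O(\omega n)$ nodes, and a path decomposition needs no join nodes. All values have polynomial length, as noted in Section 2.1. ∎

### 5.2 Unweighted graphs

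**Theorem 4.** *On unweighted graphs, Utilitarian Welfare Maximization can be solved with $O_\omega(n^{2\omega+3})$ arithmetic operations given a tree decomposition of width $\omega$, and with $O_p(n^{p+2})$ given a path decomposition of width $p$.*

*Proof.* Call a pair of integers $(x,z)$ *admissible* if $x\in[n]$ and $|z-hx|\le80\omega^2$ for some $h\in\{0,\dots,4\omega\}$. There are $O(\omega^3n)$ such pairs. We run the dynamic program of [11] on admissible pairs only.

In detail, a partial solution is now a partition of $V_t$. Its signature consists of the triples $(D\cap X_t,|D|,e(D))$ of its open parts, and its value is the total welfare of its closed parts. Leaves have the empty signature with value 0. The other rules are as follows.

*Introduce node, vertex $v$:* Add $(\{v\},1,0)$, or replace one triple $(Q,x,z)$ by $(Q\cup\{v\},\,x+1,\,z+e(Q\cup\{v\})-e(Q))$.

*Forget node, vertex $v$:* Remove $v$ from its set $Q$. If its triple was $(\{v\},x,z)$, delete the triple and add $2z/x$ to the value.

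*Join node:* For signatures with the same sets $Q$, combine $(Q,x',z')$ and $(Q,x'',z'')$ into $(Q,\,x'+x''-|Q|,\,z'+z''-e(Q))$, and add the values.

We discard every signature containing an inadmissible pair. As in Theorem 3, each computed value belongs to a partial solution. By Theorem 2, no restriction of an optimal structure with connected coalitions is discarded. Hence the root value is optimal.

*Complexity:* Each node has $O_\omega(n^{\omega+1})$ signatures. The work is $O_\omega(n^{2\omega+2})$ at a join node and $O_\omega(n^{\omega+1})$ at any other node. ∎

## 6 Graphs of bounded pathwidth: Hardness

In this section, $\varphi$ is a CNF formula with nonempty clauses of any length. It is given with a path decomposition of its primal graph whose bags have size at most $q$.

**Theorem 5.** *Fix an integer $k\ge2$ and a real $\alpha\ge1$.*

(a) *If Utilitarian Welfare Maximization is solvable in time $O(n^\alpha)$ on unweighted graphs of pathwidth at most $k+47$, then satisfiability of $\varphi$ is decidable in time $2^{\alpha q/k}|\varphi|^{O(1)}$.*

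(b) *If it is solvable in time $O(n^\alpha)$ on graphs of pathwidth at most $k+47$ with positive integer weights of size $O(n^3)$, then satisfiability of $\varphi$ is decidable in time $2^{\alpha q/(2k)}|\varphi|^{O(1)}$.*

Taking $k=p-47$ gives the lower bounds in Table 1. They apply to treewidth too, since treewidth is at most pathwidth.

**Corollary 1.** *Assume the Primal Pathwidth SETH, and let $p\ge49$ and $\varepsilon>0$. On graphs of pathwidth at most $p$, the unweighted problem cannot be solved in time $O(n^{p-47-\varepsilon})$, and the weighted problem cannot be solved in time $O(n^{2p-94-\varepsilon})$.*

**Theorem 6.** *Deciding whether an unweighted graph has a coalition structure of at least a given utilitarian welfare is W[1]-hard parameterized by pathwidth.*

The proofs use large star coalitions to carry numbers between distant parts of the graph. Without weights a star carries one number, and with weights it carries two.

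### 6.1 From layered digraphs to games

A *program* is a layered digraph with at most 18 nodes per layer. Arcs go from one layer to the next and may be parallel. The first and last layers are single nodes, the *source* and the *sink*. Some arcs are *tokens*, and each token is addressed to one member of a set $H$ of *hubs*.

A *route* is a path from the source to the sink. The *load* of a hub on a route is the number of its tokens on that route. A hub is *active* from the first to the last layer of arcs containing one of its tokens.

We first apply the usual translation of paths into perfect matchings. Split each node $z$ other than the source and sink into $z^-$ and $z^+$, joined by an edge. The source has only a plus copy, and the sink only a minus copy. Replace each arc $(z,u)$ by an edge $z^+u^-$. Call the resulting multigraph $F$, and call its vertices *junctions*.

At each split node, a perfect matching of $F$ uses either the edge $z^-z^+$ or one incoming and one outgoing arc. Since the program is acyclic, perfect matchings of $F$ correspond exactly to routes.

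Now define an unweighted graph $G_0$. Start with the junctions and the hubs, without any edges. For each edge $f$ of $F$, add:

- a clique $A_f$ of five *core* vertices, each adjacent to both ends of $f$;
- five *pendants*, each adjacent to a different vertex of $A_f$.

For each token $f$, designate one of its five pendants as its *port*. The graph $G$ is obtained from $G_0$ by joining each port to the hub of its token. Let $V$ be the common vertex set of $G_0$ and $G$.

**Lemma 2.** *If at most $\lambda$ hubs are active at a time, then $G$ has pathwidth at most $\lambda+45$.*

*Proof.* The multigraph $F$ is layered, with at most 18 junctions per layer. List its edges layer by layer. For each edge $f$, make a bag containing the two layers that $f$ joins and the ten vertices added for $f$. Put each hub in all bags from the first to the last that contains one of its ports. This is a path decomposition with bags of size at most $36+10+\lambda$. ∎

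We bound welfare in $G_0$ by vertex prices, in the manner of linear programming duality. Core vertices have price 1, junctions have price $5/14$, and pendants and hubs have price 0. Let $\pi(C)$ be the total price of $C$. For nonempty $C$, put

$$\delta(C)=\pi(C)-\frac{2e_0(C)}{|C|},$$

where $e_0$ counts edges of $G_0$. Call $C$ *tight* if it is of one of the following kinds:

1. a set of pendants and hubs;
2. a core vertex with its pendant;
3. a clique $A_f$ with the two ends of $f$.

**Lemma 3.** *Tight sets have $\delta(C)=0$. All other nonempty sets have $\delta(C)\ge1/400$.*

*Proof.* The first claim is a direct calculation; a set of the third kind has 20 edges and price $40/7$.

Let $C$ have $a$ core vertices, $j$ junctions, and $b$ other vertices. Put $a^*=\min\{a,5\}$ and $j^*=\min\{j,2\}$. We first show that $\delta(C)>0$ unless $C$ is tight.

*Case $a=0$.* There are no edges, so $\delta(C)=5j/14$. This vanishes only for sets of the first kind.

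*Case $a=1$.* The graph $G_0[C]$ is a star with at most $1+j^*$ edges, plus isolated vertices. For $j=0$, its welfare is at most $1=\pi(C)$, with equality only for sets of the second kind. For $j=1$, it is at most $4/3<19/14$. For $j\ge2$, it is at most $3/2<24/14$.

*Case $a\ge2$.* We have $2e_0(C)\le a(a^*-1)+2b+2aj^*$, and so

$$|C|\,\delta(C)\ \ge\ a(a-a^*)+(a-2)b+a(j+1-2j^*)+\tfrac5{14}j|C|.$$

If $j\ne2$, all four terms are nonnegative and one of the last two is positive. If $j=2$, the third term is $-a$. For $a\ge6$, the first term is at least $a$, so the sum is positive. For $a\le5$, the sum is at least $\frac57b+\frac27(5-a)$. Thus $\delta(C)\ge0$, and equality requires $(a,b,j)=(5,0,2)$ and $e_0(C)=20$. In that case the five core vertices are pairwise adjacent and are adjacent to both junctions, so $C$ is of the third kind.

It remains to bound a positive $\delta(C)$ from below. The number $14|C|\delta(C)$ is an integer, so $\delta(C)\ge1/378$ when $|C|\le27$. Every edge of $G_0$ has a core endpoint, and core vertices have degree 7. Hence $2e_0(C)\le14\pi(C)$. For $|C|\ge28$ this gives $\delta(C)\ge\pi(C)/2\ge5/28$. ∎

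Call a coalition structure *tight* if all its coalitions are tight. Junctions occur only in sets of the third kind. In a tight structure, these sets therefore form a perfect matching of $F$ and determine a route $P$. The core vertices of all edges outside the matching are paired with their pendants. Consequently, **in a tight structure, a port can share a coalition with its hub only if its token is on $P$.**

Conversely, every route $P$ gives a tight structure $\mathcal C_P$. Take the sets of the third kind for its matching, and pair the other core vertices with their pendants. Group each hub with the ports of its tokens on $P$, and leave the remaining pendants as singletons.

### 6.2 From formulas to layered digraphs

Sweep through the path decomposition of $\varphi$ with a memory of $q$ bits. When a variable first appears, assign it a position not used by another variable of the current bag. Record a *guess step*, which may overwrite that bit. The variables of each clause lie together in some bag; at one such bag, record a *test step* for the clause. This gives $R=O(|\varphi|)$ steps, and we may assume $R\ge2$. The formula is satisfiable exactly when the guesses can be made so that all tests succeed. The initial memory is irrelevant.

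Pad the memory and divide it into $g$ *words* of $\lceil q/g\rceil$ bits, where $g$ will be $k$ or $2k$. Put $T=2^{\lceil q/g\rceil}$. Identify the content of a word with its binary value plus one, a number in $[T]$.

Let $M_{r,i}$ be the set of pairs $(a,b)$ such that step $r$ can change word $i$ from $a$ to $b$. It contains all pairs $(a,a)$. If step $r$ guesses a bit of word $i$, it also contains the pairs that differ only in that bit. In particular, $b-a$ takes at most three values on $M_{r,i}$.

In a guess step, all pairs are called *good*. In a test step, $(a,a)\in M_{r,i}$ is good if $a$ satisfies a literal of the clause whose variable is stored in word $i$. A *selection* picks a pair $(a_{r,i},b_{r,i})\in M_{r,i}$ for all $r$ and $i$, with at least one good pair in each step. It is *consistent* if $b_{r,i}=a_{r+1,i}$ for all $r<R$ and all $i$. Thus $\varphi$ is satisfiable if and only if a consistent selection exists.

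**Lemma 4.** *There is a program whose routes correspond to the selections. It consists of segments $(r,i)$ in lexicographic order, each with $O(T)$ layers. If segment $(r,i)$ picks $(a,b)$, it can be made to send any fixed list of the following to prescribed hubs:*

- *$T+b$ tokens;*
- *$T-a$ tokens;*
- *$T-(b-a)$ tokens;*
- *one token, on an arc that determines $(a,b)$.*

*Proof.* A node stores an offset $d$ with at most three possible values, a phase from {before, at, after}, and a Boolean flag. This needs at most 18 nodes per layer.

Segment $(r,i)$ first chooses $d\in\{b-a:(a,b)\in M_{r,i}\}$ and sets the phase to "before". It then runs rounds $u=1,\dots,T$. At the start of round $u$, the phase "at" changes to "after". The phase "before" may stay as it is or, if $(u,u+d)\in M_{r,i}$, change to "at". This change picks the pair $(u,u+d)$ and raises the flag if the pair is good. After round $T$, nodes in phase "before" have no outgoing arcs. The flag is lowered at the start of each step, and a route can leave the step only with the flag raised. Hence routes correspond to selections.

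In round $u$, the node shows whether $u<a$, $u=a$, or $u>a$. To send a token under a condition on the node, insert a layer of arcs that preserve the stored data, and make those arcs tokens whose nodes satisfy the condition. In this way we can send $a$ tokens in the rounds $u\le a$, or $T-a$ tokens in the rounds $u>a$. We can also send one token in round $a$, where the arc determines $a$ and $d$. Since $d$ is stored and $|d|<T$, a further $2T$ layers suffice to send $T+d$ or $T-d$ tokens. Finally, $T+b=a+(T+d)$. ∎

It remains to make the hubs enforce consistency.

### 6.3 Unweighted graphs

*Proof of Theorem 5(a).* Take $g=k$. Create a hub $h_{r,i}$ for each $1\le r<R$ and $i\in[k]$, and one extra hub $h_*$. We use $h_{0,i}$ and $h_{R,i}$ as other names for $h_*$.

When segment $(r,i)$ picks $(a,b)$, it sends $T+b$ tokens to $h_{r,i}$, $T-a$ tokens to $h_{r-1,i}$, and $T-(b-a)$ tokens to $h_*$. These are $3T$ tokens in total, whichever pair is picked.

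Put $L=Tk(R+2)+800|H|$. For $r<R$, extend segment $(r,i)$ so that it always sends $L-2T$ more tokens to $h_{r,i}$. At the end, send $800|H|$ more tokens to $h_*$. Since $|H|=k(R-1)+1$, the total load on every route is

$$3TkR+k(R-1)(L-2T)+800|H|=|H|L.$$

For $1\le r<R$, the load of $h_{r,i}$ is $L+b_{r,i}-a_{r+1,i}$. Hence all hubs have load $L$ exactly when the selection is consistent.

We claim that $\varphi$ is satisfiable if and only if $G$ has a coalition structure of welfare at least

$$\Gamma=\pi(V)+2|H|-\frac{2|H|}{L+1}.$$

If $P$ is the route of a consistent selection, then $\mathcal C_P$ has welfare $\Gamma$.

Conversely, let $\mathcal C$ be any structure. For a hub $h$, let $C_h$ be its coalition and $\ell_h$ the number of its neighbors in $C_h$. Since $|C_h|\ge\ell_h+1$,

$$\mathrm{uw}(\mathcal C)=\pi(V)-\sum_{C\in\mathcal C}\delta(C)+\sum_{h\in H}\frac{2\ell_h}{|C_h|}\le\pi(V)+2|H|-\sum_{C\in\mathcal C}\delta(C)-\sum_{h\in H}\frac2{\ell_h+1}.$$

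If $\mathrm{uw}(\mathcal C)\ge\Gamma$, it follows that

$$\sum_{C\in\mathcal C}\delta(C)+\sum_{h\in H}\frac2{\ell_h+1}\le\frac{2|H|}{L+1}<\frac1{400}.\tag{3}$$

By Lemma 3, $\mathcal C$ is tight. Let $n_h$ be the load of $h$ on its route. Then $\ell_h\le n_h$, and the loads have average $L$. By strict convexity, $\sum_h2/(n_h+1)\ge2|H|/(L+1)$, with equality only if all loads equal $L$. So (3) forces all loads to equal $L$, and the selection is consistent. This proves the claim.

*Complexity:* During segment $(r,i)$, the only hubs that can be active are $h_*$, the hubs $h_{r,i'}$ with $i'\le i$, and the hubs $h_{r-1,i'}$ with $i'\ge i$. There are at most $k+2$ of them, so the pathwidth is at most $k+47$ by Lemma 2. The graph has $O(k^2R^2T)$ vertices and can be built, with its decomposition, in time $T(k+|\varphi|)^{O(1)}$. As $T\le2\cdot2^{q/k}$, the stated running time follows. ∎

*Proof of Theorem 6.* We reduce from $k$-Clique, which is W[1]-hard [7]; assume $k\ge2$. Add isolated vertices until the number of vertices is a power of two, say $2^\ell$. Use $k$ groups of $\ell$ variables to name $k$ vertices. For every two groups and every ordered pair of equal or nonadjacent vertices, add a clause that forbids this pair. The formula has polynomial size and is satisfiable exactly when there is a $k$-clique.

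Apply the preceding construction with a single bag, so that $q=k\ell$ and $T=2^\ell$. It takes polynomial time and produces an unweighted graph of pathwidth at most $k+47$. ∎

### 6.4 Weighted graphs

With weights, one hub can check two equalities. This mirrors the two numbers, current size and declared size, that Theorem 3 stores for each open coalition.

*Proof of Theorem 5(b).* Take $g=2k$, and create a hub $h_{r,j}$ for each $1\le r<R$ and $j\in[k]$. For one such hub, abbreviate

$$x=b_{r,2j-1},\qquad y=b_{r,2j},\qquad x'=a_{r+1,2j-1},\qquad y'=a_{r+1,2j}.$$

The selection is consistent exactly when $x=x'$ and $y=y'$ at every hub.

The segments that pick $x$, $y$, and $y'$ send $T+x$, $T+y$, and $T-y'$ *ordinary* tokens to this hub, respectively. The segments that pick $x$ and $x'$ each also send it one *special* token. We label these two tokens with

$$\sigma=3T+3+x\qquad\text{and}\qquad\sigma'=3T+3+x',$$

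which is possible by the last item of Lemma 4. The load of the hub plus one is

$$s=3T+3+x+y-y'.$$

Thus $s=\sigma=\sigma'$ if and only if $x=x'$ and $y=y'$.

*Weights:* Put $S=4T+3$ and $\mu=2S^2$. All labels are at most $S$. Give each token $f$ two numbers:

$$(c_f,\rho_f)=\begin{cases}(\mu,\ -2)&\text{if $f$ is ordinary},\\ (\mu+S^2-\tau^2,\ 2\tau-2)&\text{if $f$ is special with label }\tau.\end{cases}$$

Define edge weights $w_1$ as follows. For each token $f$, the edge from its port to its hub gets $c_f$, and one edge inside $A_f$ gets $7\rho_f$. All other edges get 0. Let $Z=\sum_e|w_1(e)|$ and $\Lambda=400Z+1$. The final weights are $\Lambda w_0+w_1$, where $w_0$ is 1 on the edges of $G_0$ and 0 elsewhere. They are positive integers of size $O(nT^2)=O(n^3)$.

We claim that $\varphi$ is satisfiable if and only if some structure has welfare at least

$$\Gamma'=\Lambda\pi(V)+2|H|(\mu+2).$$

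*Structures that are not tight:* Welfare is linear in the weights, and $w_1$ contributes at most $Z$ to any structure. By Lemma 3, a structure that is not tight has welfare at most $\Lambda(\pi(V)-1/400)+Z<\Gamma'$.

*Tight structures:* Let a tight structure have route $P$. The weights $\Lambda w_0$ contribute exactly $\Lambda\pi(V)$. For a token $f$, the chosen edge in $A_f$ lies inside a coalition exactly when $f\in P$. That coalition has seven vertices, so the edge contributes $2\rho_f$ under $w_1$.

Fix a hub $h$. Let $P_h$ be the set of its $s-1$ tokens on $P$, and let $J\subseteq P_h$ consist of those whose ports are in its coalition. Both $S^2-\sigma^2$ and $S^2-\sigma'^2$ are nonnegative, so

$$\sum_{f\in J}c_f\ \le\ \mu|J|+2S^2-\sigma^2-\sigma'^2\ =\ \mu(|J|+1)-\sigma^2-\sigma'^2.$$

The coalition of $h$ has at least $|J|+1$ vertices, all $c_f$ are positive, and $|J|+1\le s$. Hence the edges at $h$ contribute at most

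$$2\Bigl(\mu-\frac{\sigma^2+\sigma'^2}{s}\Bigr),$$

and equality holds in $\mathcal C_P$. Moreover, $\sum_{f\in P_h}\rho_f=-2(s-1)+2\sigma+2\sigma'$. Altogether, $h$ and its tokens contribute at most

$$2\left(\mu+2-\frac{(s-\sigma)^2+(s-\sigma')^2}{s}\right)$$

under $w_1$, again with equality in $\mathcal C_P$. Summing over the hubs, we see that $\Gamma'$ can be reached exactly when some route has $s=\sigma=\sigma'$ at every hub. This proves the claim.

*Complexity:* During segments $(r,2j-1)$ and $(r,2j)$, only the hubs $h_{r,j'}$ with $j'\le j$ and $h_{r-1,j'}$ with $j'\ge j$ can be active. There are at most $k+1$ of them, so the pathwidth is at most $k+46$. The graph has $O(kRT)$ vertices and can be built in time $T(k+|\varphi|)^{O(1)}$. Now $T\le2\cdot2^{q/(2k)}$, which gives the stated running time. ∎
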